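# Online Learning for Global Cost Functions with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much memory is needed for online learning with a global cost function. The decision maker is a randomized finite automaton with no clock, and its cost is the $L_d$ norm of the loads on $k$ alternatives. The answer depends on whether the dual exponent $d/(d-1)$ is an integer. For $d=\infty,2,\frac32,\frac43,\dots$, a fixed number of states suffices for arbitrarily small average regret against every loss sequence. For every other $d>1$, average regret $\epsilon$ takes $\Theta(\log\log(1/\epsilon))$ bits. In contrast, the additive cost $d=1$ takes $\Theta(\log(1/\epsilon))$ bits. In particular, the $L_2$ norm can be learned with bounded memory and the $L_3$ norm cannot.

## 1 Introduction

We study the memory required for online learning with a global cost, in the model of Even-Dar, Kleinberg, Mannor and Mansour [5]. At each step a decision maker distributes a job over $k$ machines and then sees the loss of each machine. At the end, a norm of its accumulated loads is compared with that of the best static allocation.

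To motivate the question, consider the algorithm DIFF of [5] for the makespan on two machines. It updates the weight $p$ of machine 1 by
$$p\leftarrow p+\eta\big((1-p)\ell(2)-p\,\ell(1)\big).$$
This appears to require storing a real number. However, the same equation describes the law of a two-state chain that leaves its current machine $i$ with probability $\eta\ell(i)$. A single bit therefore gives arbitrarily small average regret. For the additive cost, no fixed number of bits does. What happens for the norms in between?

Write $n=d/(d-1)$, with $n=1$ for the makespan. For every fixed $k\ge2$ we prove the following.

- If $n$ is an integer, average regret $\epsilon$ is attainable with a number of states that does not depend on $\epsilon$. For the makespan the exact number is $k$.
- If $n$ is finite and not an integer, $\Omega(\log^2(1/\epsilon))$ states are necessary and $\log^{O(1)}(1/\epsilon)$ states are sufficient.

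The reason integers appear is simple. The optimal allocation is proportional to the $(-n)$th powers of the losses, while the response of an automaton to i.i.d. losses is a rational function of their means.

The main work is the upper bound. An adversary can vary the losses at exactly the speed at which the automaton forgets them, and the resulting error must be removed without adding states. We show that this error is at most a constant times a concavity gap of the optimal cost. Components that run at other speeds then earn that gap back.

**Related Work:** The regret bounds of [5] were refined in [14, 10, 8], and stochastic losses were treated in [6]. These works do not consider memory. Rounding the losses and restarting periodically turns the known adversarial algorithms into automata with $O(\log(1/\epsilon))$ bits. We know of no smaller earlier bound.

Our memory model is the classical one of Hellman and Cover [7] and Leighton and Rivest [9]; see the survey [1]. It was applied to individual sequences in [11, 3], where the number of states is polynomial in $1/\epsilon$. The dependence of memory on the number of experts [15] is a different question.

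We borrow several ideas. The link between finite automata and rational functions of a coin's bias appears in [9] and in Mossel and Peres [12], who also describe sampling by waiting for unanimous tosses. For two alternatives with i.i.d. losses, Tsetlin's automaton of depth $n$ [17] already has the stationary odds we need. Randomizing or averaging over time scales appears in Drucker [4] and in [2, 13]. Lemma 3.3 adapts the analysis of DIFF in [5].

## 2 Model and Preliminaries

The losses $\ell_1,\ell_2,\ldots\in[0,1]^k$ are fixed in advance. For a set $Q$ of time steps let $L_Q=\sum_{t\in Q}\ell_t$. We write $\|\cdot\|$ for the $d$-norm, $|\cdot|$ for the Euclidean norm, and $\odot$ for the coordinatewise product.

The optimal static cost is $C^*(L)=\min_\alpha\|\alpha\odot L\|$, where $\alpha$ ranges over distributions. For $d>1$ and positive $L$ of any length, this cost and its minimizer $a(L)$ satisfy
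$$C^*(L)=\Big(\sum_iL(i)^{-n}\Big)^{-1/n},\qquad a_i(L)=\Big(\frac{C^*(L)}{L(i)}\Big)^{n},\qquad \partial_iC^*(L)=\Big(\frac{C^*(L)}{L(i)}\Big)^{n+1}.\tag{1}$$
The function $C^*$ is concave and homogeneous [5], and hence superadditive.

An *automaton* has a finite set of states, an initial distribution, and a stochastic transition matrix $P(\ell)$ for each loss vector $\ell$. Each state is labeled with a distribution over the alternatives. At time $t$ the automaton plays the label $\alpha_t$ of its state and then moves according to $P(\ell_t)$. Fresh randomness is free, but there is no clock, and any random choice that is reused must be stored in the state. The regret is
$$R_T=\mathbb E\Big\|\sum_{t\le T}\alpha_t\odot\ell_t\Big\|-C^*\Big(\sum_{t\le T}\ell_t\Big).$$
Let $M(\epsilon)$ be the least number of states of an automaton that, for some horizon $T$, has $R_T\le\epsilon T$ on every loss sequence. The transition probabilities may depend on $\epsilon$ and $T$.

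Throughout, $K$ and $c$ are positive constants that depend only on $k$ and $d$ and may change between occurrences. We write $x\lesssim y$ for $x\le Ky$.

**Theorem 2.1.** *Fix $k\ge2$ and $1\le d\le\infty$. For all sufficiently small $\epsilon$:*

1. *If $n$ is an integer, then $M(\epsilon)\le K$. If $d=\infty$, then $M(\epsilon)=k$.*
2. *If $n$ is finite and not an integer, then $c\log^2(1/\epsilon)\le M(\epsilon)\le\log^K(1/\epsilon)$.*
3. *If $d=1$, then $c/(\epsilon\log(1/\epsilon))\le M(\epsilon)\le\epsilon^{-K}$.*

*The automata in the upper bounds play a single alternative at each step, and have $R_T\le\epsilon T$ for all sufficiently large $T$.*

Part 3 follows from standard methods and is included for comparison.

## 3 Automata on Separated Time Scales

In Sections 3 and 4 we fix $\delta,\zeta\in(0,\frac12)$, and the automaton rounds every loss below $\delta$ up to $\delta$. This can only increase its loads, and it increases $C^*$ by at most $\delta T$. We may therefore assume $\ell_t\in[\delta,1]^k$.

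Call an automaton *mixing* if, for some $w$ and $\beta<1$, the laws reached from any two states after any $w$ loss vectors are within total variation distance $\beta$. A mixing automaton forgets its state geometrically fast, uniformly in the losses. Independent products of mixing automata are mixing. Call an automaton *small* if its number of states is at most $K$ for integer $n$, and at most $K\log^K(1/\delta\zeta)$ otherwise.

Let $X_Q=\sum_{t\in Q}\mathbb E[\alpha_t]\odot\ell_t$. A *$b$-block* is an interval $\{rb+1,\dots,(r+1)b\}$. It suffices to find a small mixing automaton and a length $b$ such that
$$\|X_B\|\le C^*(L_B)+\zeta b\qquad\text{for every $b$-block }B.\tag{2}$$
Indeed, mixing makes covariances decay geometrically, so each load has variance $O(T)$, with a constant depending on the automaton. Summing (2) and using superadditivity gives $R_T\le(\delta+\zeta)T+o(T)$. We then take $\delta=\zeta=\epsilon/3$.

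We write $\mathrm{err}$ for terms whose total absolute value, over the block under consideration, is at most $K\delta^{-K}\zeta$ times its length. Such terms are harmless, because replacing $\zeta$ by $\zeta\delta^K/K$ preserves smallness. Every guarantee below for a block length also holds for its multiples.

**Lemma 3.1 (Mixtures).** *Given finitely many mixing automata and a distribution $\nu$ over them, there is a mixing automaton on the disjoint union of their states whose law is always within $\zeta$ of the $\nu$-mixture of their laws.*

*Proof.* Draw an automaton from $\nu$. At each step, with probability $\eta$, draw again and restart. Choose $w$ so that every component forgets its state up to $\zeta/2$ in $w$ steps, and take $\eta\le\zeta/(2w)$. With probability at least $1-\zeta/2$ there was no restart in the last $w$ steps. Conditional on the restart times, the current component has law $\nu$. □

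**Lemma 3.2 (Slow registers).** *Let $\xi_t$ be the state of a mixing automaton. Attach a finite register with an independent initial value. It moves by the stochastic matrix $I+\eta\Pi(\xi_t,\ell_t)$, where $\Pi$ is bounded, and is then reset uniformly with probability $\eta^2$. The combined automaton is mixing, and the law $\pi_t$ of the register satisfies*
$$\pi_{t+1}=\pi_t+\eta\big(\pi_t\,\mathbb E\,\Pi(\xi_t,\ell_t)+e_t\big),$$
*where $e_t\to0$ as $\eta\to0$, uniformly in $t$ and the losses.*

*Proof.* The independent resets and the mixing of $\xi$ give the first claim. For the second, take $w$ large and condition on the history up to time $\max(1,t-w)$. The conditional law of $\xi_t$ is uniformly close to its unconditional law. The register has stayed put since that time with probability $1-O(\eta w)$. Hence the joint law of $\xi_t$ and the register tends uniformly to the product of its marginals. □

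All registers below include these resets. The next lemma says that a slow bit behaves as if time were partitioned into classes, with the bit in equilibrium on each class. Its proof is in Appendix A.

**Lemma 3.3 (Levels).** *Fix $r_0\in(0,1]$ and $b$. For every sufficiently small $\eta$ there is a multiple $b'$ of $b$ with the following property. Suppose $p_t,r_t,r'_t\in[0,1]$, $r_t+r'_t\ge r_0$, $|e_t|\le\zeta r_0/4$, and*
$$p_{t+1}=p_t+\eta\big((1-p_t)r_t-p_tr'_t+e_t\big).$$
*Then every $b'$-block has a partition into classes $Q$, each a union of $b$-blocks, such that*
$$\sum_Q\sum_{t\in Q}\Big|p_t-\frac{r_Q}{r_Q+r'_Q}\Big|\le\zeta b',$$
*where $r_Q$ and $r'_Q$ denote sums over $Q$.*

## 4 Algorithms

### 4.1 Makespan

The automaton stores one alternative $i$, initially uniform, and plays it. With probability $\eta\ell_t(i)$ it redraws $i$ uniformly. This automaton is mixing.

**Proposition 4.1.** *Its expected load vector $X$ after $T$ steps satisfies $\|X\|_\infty\le C^*(L)+3/\eta+\eta T/2$, where $L=\sum_{t\le T}\ell_t$.*

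*Proof.* Let $p_t$ be the law of the state and $x_t=p_t\odot\ell_t$. Let $\bar x_t$ and $\bar X$ be the coordinate averages of $x_t$ and $X$. Since $p_{t+1}=p_t-\eta(x_t-\bar x_t\mathbf 1)$, every coordinate of $X$ is within $1/\eta$ of $\bar X$. Also,
$$|p_{t+1}|^2-|p_t|^2\le-2\eta(p_t\cdot x_t-\bar x_t)+\eta^2 .$$
As $|p_{T+1}|\ge|p_1|$, summing gives $\sum_tp_t\cdot x_t\le\bar X+\eta T/2$. For $a=a(L)$, the inequality $2a_ip_t(i)\le a_i^2+p_t(i)^2$ now yields
$$2\bar X-2/\eta\le2a\cdot X\le\sum_ia_i^2L(i)+\sum_tp_t\cdot x_t\le C^*(L)+\bar X+\eta T/2.\qquad\square$$

So $k$ states suffice. In the rest of this section $1<n<\infty$.

### 4.2 Two Alternatives

We first build a *sampler*, whose errors are controlled by the concavity gap of $C^*$.

**Lemma 4.2.** *Let $k=2$. For every $b$ there are a small mixing automaton and a multiple $b'$ of $b$ with the following property. Let $\theta_t$ be its probability of playing alternative 2. Every $b'$-block has a partition into unions $Q$ of $b$-blocks, with numbers $\theta_Q\in[0,1]$, such that $\sum_Q\sum_{t\in Q}|\theta_t-\theta_Q|\le\zeta b'$ and*
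$$\min_iL_Q(i)\cdot|\theta_Q-a_2(L_Q)|\lesssim G_Q,\tag{3}$$
$$\|(1-\theta_Q,\theta_Q)\odot L_Q\|\le C^*(L_Q)+KG_Q.\tag{4}$$
*Here $G_Q=C^*(L_Q)-\sum_{B\subseteq Q}C^*(L_B)$, with the sum over $b$-blocks.*

*Proof.* Let $J=\lceil n-1\rceil$. We need a finitely supported distribution $\nu$ on $[0,1]$ with
$$\Big|\int(1+\tau x)^{-J}d\nu(\tau)-(1+x)^{1-n}\Big|\le\zeta\qquad(0\le x\le1/\delta).\tag{5}$$
For integer $n$, take the point mass at 1. Otherwise, Appendix B gives one with $O(\log^2(1/\delta\zeta))$ atoms.

For each atom $\tau$, form a bank of $J$ independent bits, initially set. A clear bit is set with probability $\eta\ell_t(1)$, and a set bit is cleared with probability $\eta\tau\ell_t(2)$. The bank *fires* when all its bits are set. Let
$$\rho_\tau(L)=L(1)\big(1+\tau L(2)/L(1)\big)^{-J}.$$
By Lemma 3.3 there is a multiple $b_1$ of $b$ such that, on each $b_1$-block $D$, the sum $\sum_{t\in D}\ell_t(1)\Pr(\text{fires at }t)$ equals the sum of $\rho_\tau$ over the classes, up to $\mathrm{err}$. The function $\rho_\tau$ is convex and homogeneous, hence subadditive. So the sum over classes lies between $\rho_\tau(L_D)$ and $\sum_{B\subseteq D}\rho_\tau(L_B)$.

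Mix these banks according to $\nu$ using Lemma 3.1, and call the result bank 1. Put $r_t=\ell_t(1)\Pr(\text{bank 1 fires at }t)$ and $\rho(L)=L(1)^n/(L(1)+L(2))^{n-1}$. By (5), every union $Q$ of $b_1$-blocks satisfies
$$\rho(L_Q)-K\zeta|Q|\le r_Q\le\sum_{B\subseteq Q}\rho(L_B)+K\zeta|Q|.\tag{6}$$
Define an independent bank 2, together with $r'_t$ and $\rho'$, by exchanging the alternatives.

The output is a slow register holding an alternative $i$. When bank $i$ fires, the register switches with probability $\eta'\ell_t(i)$. Each bit is set with probability at least $\delta/2$, so $r_t\ge\delta(\delta/2)^J$. For small $\eta'$, Lemmas 3.2 and 3.3 therefore give classes $Q$, unions of $b_1$-blocks, on which $\theta_t$ may be replaced by $r_Q/(r_Q+r'_Q)$ at cost $\mathrm{err}$.

Since $\rho(L_Q)+\rho'(L_Q)\ge c\delta|Q|$, we may also, at cost $\mathrm{err}$, move $r_Q$ and $r'_Q$ into the intervals given by (6) without the error terms. Let $\theta_Q$ be the resulting ratio. Inequalities (3) and (4) are then Lemma C.1, after scaling $L_Q(1)+L_Q(2)$ to 1. □

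**Theorem 4.3.** *For $k=2$ there is a small mixing automaton satisfying (2).*

*Proof for non-integer $n$.* Take samplers $1,\dots,S$, where sampler $s$ has block lengths $(b,b')=(b_{s-1},b_s)$ and $b_0=1$. Inside a fixed $b_S$-block, let $H_s$ be the sum of $C^*(L_B)$ over the $b_s$-blocks. Then $H_0\le\dots\le H_S$. Put $D_s=H_S-H_s$.

By (4) and superadditivity, the expected load of sampler $s$ has norm at most
$$(K+1)H_s-KH_{s-1}+\mathrm{err}=H_S+KD_{s-1}-(K+1)D_s+\mathrm{err}.$$
Mix the samplers with weights $\omega_s\propto(1+1/K)^s$. The bound telescopes to $H_S+K\omega_1D_0+\mathrm{err}$. Since $D_0\le b_S$, it suffices to take $S=O(\log(1/\zeta))$.

*Proof for integer $n\ge2$.* Run $N$ groups of $n$ independent two-state chains, each of which leaves alternative $i$ with probability $\eta\ell_t(i)$. By Lemma 3.3 there is a $b$ such that every $b$-block splits into *cells* $Z$ on which, up to $\mathrm{err}$, a chain is at alternative 2 with probability
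$$q=L_Z(1)/(L_Z(1)+L_Z(2)).$$
Run also an independent sampler for this $b$. **Play the value of the first unanimous group. If there is none, follow the sampler.**

Write $p=1-q$ and
$$F(q)=\frac{q^n}{p^n+q^n},\qquad\phi(q)=(1-p^n-q^n)^N,\qquad\psi(q)=C^*(q,p).$$
Direct differentiation gives
$$-\psi''(q)=(n+1)(pq)^{n-1}(p^n+q^n)^{-2-1/n}\ge(pq)^{n-1}.\tag{7}$$
We have $0\le1-p^n-q^n\le\min(1-2^{1-n},Kpq)$. Hence $\phi$, $|\phi'|$ and $|\phi''|$ are at most $\epsilon_N(pq)^{n-1}$, where $\epsilon_N\to0$ as $N\to\infty$.

Fix a class $Q$ of the sampler and scale $L_Q(1)+L_Q(2)$ to 1. Let $\mathbb E$ average over the cells of $Q$ with weights $L_Z(1)+L_Z(2)$. Put $\bar q=\mathbb Eq$ and $G'=\psi(\bar q)-\mathbb E\psi(q)$. Cells refine $b$-blocks, so $G'\ge G_Q$.

On a cell, alternative 2 is played with probability $F+\phi(\theta_Q-F)$, up to $\mathrm{err}$. The allocation $(1-F,F)$ is optimal for $(q,p)$. Therefore
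$$\|X_Q\|\le\psi(\bar q)-G'+|\theta_Q-F(\bar q)|\,\mathbb E\phi+|\mathbb E\chi_1|+|\mathbb E\chi_2|+\mathrm{err},$$
where $(\chi_1,\chi_2)=\phi(q)(F(\bar q)-F(q))\cdot(q,p)$.

Since $\mathbb E\phi\le\epsilon_N\min(\bar q,1-\bar q)$, inequality (3) bounds the third term by $K\epsilon_NG'$. Next, $\chi_i(\bar q)=0$, and $|\chi_i''|\le K\epsilon_N|\psi''|$ by (7). So $K\epsilon_N\psi\pm\chi_i$ is concave, and Jensen's inequality gives $|\mathbb E\chi_i|\le K\epsilon_NG'$.

For a large $N$ depending only on $n$, the gain $G'$ covers all three terms. Summing over the classes proves (2). □

### 4.3 Multiple Alternatives

Let $k\ge3$ and $\kappa=(k-1)^{1/n}$. The idea is to select a *hub* $j$, split it into $k-1$ virtual alternatives with loss $\kappa\ell(j)$, and pair each of them with a different $i\ne j$. The optimal cost of that pair is
$$c_i(L)=C^*(L(i),\kappa L(j)).$$
Splitting leaves the optimum unchanged, since $C^*((c_i(L))_{i\ne j})=C^*(L)$ by (1). Moreover, if the pairs put loads $y_i$ on the real hub, then
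$$\Big(\sum_iy_i\Big)^d\le(k-1)^{d-1}\sum_iy_i^d=\sum_i(\kappa y_i)^d.\tag{8}$$

For each ordered pair $(i,j)$, run the automaton of Theorem 4.3 on the losses $(\ell(i)/\kappa,\ell(j))$, with $\delta/\kappa$ in place of $\delta$. Call these the *pair automata* and let $b_0$ be their block length. For a multiple $b$ of $b_0$, and a constant $m$ to be fixed below, define the following automaton. Its components use independent randomness.

> **The HUB Automaton**
>
> *Hub.* Keep $km$ orderings of the alternatives. At each step, each ordering moves $i$ to the front with probability $\eta\ell_t(i)$, these $k$ events being disjoint. The hub is the alternative that is last in the most orderings, with ties broken by index.
>
> *Partners.* For each pair $(i,j)$, run a sampler for block length $b$ on $(\ell(i)/\kappa,\ell(j))$. For each $j$, keep a slow register holding some $i\ne j$. If sampler $(i,j)$ shows $j$, redraw this register uniformly with probability $\eta\ell_t(j)$.
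>
> *Action.* If the hub is $j$ and register $j$ holds $i$, follow pair automaton $(i,j)$.

Take $\eta$ small enough that Lemmas 3.2 and 3.3 apply, and that the laws of the hub and registers change by at most $\zeta$ within a $b$-block. Then take $b'$ to be a sufficiently large common multiple of all the block lengths involved.

Fix a $b'$-block $U$. Below, $B$ ranges over its $b$-blocks and $\beta$ over its $b_0$-blocks. Let $h_B$ and $\gamma_B$ be the laws of the hub and of register $j$ at the start of $B$. We suppress the dependence of $\gamma_B$, $c_i$ and similar quantities on $j$. With $\tilde c_i(B)=\sum_{\beta\subseteq B}c_i(L_\beta)$, independence, Theorem 4.3 and (8) give
$$\|X_U\|\le\sum_j\Big\|\Big(\sum_Bh_B(j)\gamma_B(i)\tilde c_i(B)\Big)_{i\ne j}\Big\|+\mathrm{err}.\tag{9}$$

We measure deviations from $\bar L=L_U$ by the gaps below tangent planes:
$$\Lambda(L)=\nabla C^*(\bar L)\cdot L,\qquad g(L)=\Lambda(L)-C^*(L),\qquad g_i(L)=\nabla c_i(\bar L)\cdot L-c_i(L).$$
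The functions $g$ and $g_i$ are nonnegative and subadditive. The two concavity gaps that matter are
$$G=C^*(\bar L)-\sum_BC^*(L_B)=\sum_Bg(L_B),\qquad\Gamma_B=C^*(L_B)-\sum_{\beta\subseteq B}C^*(L_\beta).$$
We will show that HUB loses at most $KG$ and gains at least $c\sum_B\Gamma_B$.

For a fixed hub $j$ and $i\ne j$, put
$$u_j=\frac{C^*(\bar L)}{\bar L(j)},\quad s_i(L)=\frac{c_i(L)}{\kappa L(j)}\in(0,1),\quad\bar s=s(\bar L),\quad w_i=\frac{C^*(\bar s)}{\bar s_i},\quad\bar\gamma_i=w_i^n.$$
Then $\bar\gamma$ is a distribution, $\delta/k\le u_j\le1$, and $\bar s_i,w_i\in[u_j/\kappa,1]$. Write $x\lesssim_jy$ for $x\le Ku_j^{-K}y$. The following lemma is proved in Appendix D.

**Lemma 4.4.** *For every positive $L$,*
$$L(j)|s(L)-\bar s|^2\lesssim_j\sum_ig_i(L)\lesssim_jg(L)\lesssim_j\sum_ig_i(L).$$

**Lemma 4.5.** *Let $V_B=g(L_B)+L_B(j)|\gamma_B-\bar\gamma|^2$. Then $\sum_BV_B\lesssim_jG+\mathrm{err}$.*

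*Proof.* Let $\theta_t(i)$ be the probability that sampler $(i,j)$ shows $j$, and let $\bar\theta_i=\bar s_i^{\,n}$. On a class $Q$ of this sampler, (3) implies
$$L_Q(j)\,s_i(L_Q)\,|\theta_Q-s_i(L_Q)^n|\lesssim\sum_{B\subseteq Q}g_i(L_B).$$
If $s_i(L_Q)\ge\bar s_i/2$, we can divide by $s_i(L_Q)$. Otherwise $L_Q(j)\lesssim_jg(L_Q)$ by Lemma 4.4. In both cases,
$$L_Q(j)\,(\theta_Q-s_i(L_Q)^n)^2\lesssim_j\sum_{B\subseteq Q}g(L_B).$$
Lemma 4.4 gives the same bound for $L_Q(j)(s_i(L_Q)^n-\bar\theta_i)^2$. Hence
$$\sum_{t\in U}\ell_t(j)|\theta_t-\bar\theta|^2\lesssim_jG+\mathrm{err}.\tag{10}$$

Let $\gamma_t$ be the law of register $j$, let $v_t=\gamma_t-\bar\gamma$, and let $\theta_*=\min_i\bar\theta_i\ge(u_j/\kappa)^n$. The coordinates of $v_t$ sum to zero, and $\bar\gamma_i\bar\theta_i$ does not depend on $i$. So Lemma 3.2 gives
$$\begin{aligned}|v_{t+1}|^2-|v_t|^2&=-2\eta\ell_t(j)\sum_iv_t(i)\gamma_t(i)\theta_t(i)+o(\eta)\\&=-2\eta\ell_t(j)\sum_i\Big(\bar\theta_iv_t(i)^2+v_t(i)\gamma_t(i)(\theta_t(i)-\bar\theta_i)\Big)+o(\eta)\\&\le\eta\ell_t(j)\big(-\theta_*|v_t|^2+\theta_*^{-1}|\theta_t-\bar\theta|^2\big)+o(\eta).\end{aligned}$$
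Sum over $U$, divide by $\eta\theta_*$, and apply (10). The remainder and the boundary term are $\mathrm{err}$ when $\eta$ is small and $b'$ is large. □

**Lemma 4.6.** *There is a constant $A$, depending only on $k$ and $d$, such that for $K_j=Au_j^{-A}$ and all weights $\omega_B\ge0$,*
$$\Big\|\Big(\sum_B\omega_B\gamma_B(i)\tilde c_i(B)\Big)_{i\ne j}\Big\|\le\sum_B\omega_B\big(\Lambda(L_B)+K_jV_B-\Gamma_B/K_j\big).$$

*Proof.* Write the vector on the left as $Y-D$, where $Y_i=\sum_B\omega_B\gamma_B(i)c_i(L_B)$. Put $W=\kappa\sum_B\omega_BL_B(j)$, which we may assume is positive. Then $0\le D_i\le Y_i\le W$.

Let $\bar y=\bar\gamma\odot\bar s$. Since $\bar y_i\propto w_i^{n-1}$ and $\sum_iw_i^n=1$, the gradient of the norm at $\bar y$ is $w$. For some $\Omega$ with $1\le\Omega\lesssim_j1$,
$$\|y\|\le w\cdot y+\Omega|y-\bar y|^2\qquad(y\in[0,1]^{k-1}).$$
This follows from Taylor's theorem within distance $\min_i\bar y_i/2$ of $\bar y$, and from boundedness elsewhere.

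Apply this to $(Y-\lambda D)/W$ with $\lambda=\min_iw_i/(4\Omega)$. Since $|D|^2\le W\sum_iD_i$, we get
$$\|Y-D\|\le\|Y-\lambda D\|\le w\cdot Y+\frac{2\Omega}W|Y-W\bar y|^2-\frac{\lambda\min_iw_i}2\sum_iD_i.$$
We bound the three terms in turn.

*First term.* The product $w_i\bar s_i$ does not depend on $i$, so
$$\sum_iw_i\gamma_B(i)c_i(L_B)=\sum_iw_i^{n+1}c_i(L_B)+\kappa L_B(j)\sum_iw_i(\gamma_B(i)-\bar\gamma_i)(s_i(L_B)-\bar s_i).$$
The chain rule gives $\Lambda=\sum_iw_i^{n+1}(c_i+g_i)$. Hence the first sum on the right is at most $\Lambda(L_B)$. The remaining term is $\lesssim_jV_B$ by Lemma 4.4.

*Second term.* The vector $Y/W$ is a weighted average of the vectors $\gamma_B\odot s(L_B)$. By Jensen's inequality and Lemma 4.4, this term is $\lesssim_j\sum_B\omega_BV_B$.

*Third term.* Let $f_i=c_i(L_B)-\tilde c_i(B)\ge0$. By Lemma 4.4,
$$\Gamma_B\le\sum_{\beta\subseteq B}g(L_\beta)\lesssim_j\sum_i\sum_{\beta\subseteq B}g_i(L_\beta)=\sum_i\big(f_i+g_i(L_B)\big).$$
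If $\gamma_B(i)\ge\bar\gamma_i/2$, then $f_i\lesssim_j\gamma_B(i)f_i$. Otherwise $f_i\le\kappa L_B(j)\lesssim_jV_B$. Therefore
$$\sum_B\omega_B\Gamma_B\lesssim_j\sum_iD_i+\sum_B\omega_BV_B,$$
which completes the proof. □

Increase $A$ so that $K_j$ also serves as the factor in Lemma 4.5. Neither lemma involves the orderings, so we may now fix an integer $m\ge\max(2A,2n+1)$. Put $K_0=2^{km}(2k)^m$. The factor $K_j$ is large when $j$ is a poor hub, and the next lemma shows that poor hubs are rarely used.

**Lemma 4.7.** $\ \Xi:=\sum_j\sum_BL_B(j)\big(h_B(j)-K_0u_j^m\big)_+\lesssim G+\mathrm{err}$.

*Proof.* Number the alternatives so that $\bar L(1)$ is smallest. Then $u_1\ge1/k$, and $j=1$ contributes nothing.

For $j\ne1$, let $y_t$ be the probability that $j$ is behind 1 in a given ordering. The hub is last in at least $m$ orderings, so it equals $j$ with probability at most $2^{km}y_t^m$. Also,
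$$y_{t+1}=y_t+\eta\big((1-y_t)\ell_t(1)-y_t\ell_t(j)\big).$$
By Lemma 3.3 we may replace $y_t$ on each class $Q$ by $z/(1+z)$, where $z=L_Q(1)/L_Q(j)$.

Let $\bar z=\bar L(1)/\bar L(j)\le\min(1,ku_j)$. Classes with $z\le2\bar z$ contribute only to $\mathrm{err}$. Any other class contributes at most a constant times
$$L_Q(j)\Big(\frac z{1+z}\Big)^m\le L_Q(1)\min(1,z)^{2n}.$$
With hub 1 we have $s_j(L_Q)=(1+\kappa^nz^n)^{-1/n}$. Since $\min(z,2)\ge2\bar z$, it follows that $\bar s_j-s_j(L_Q)\ge c\min(1,z)^n$. Lemma 4.4 for hub 1 now bounds the contribution by $Kg(L_Q)$. Finally, $\sum_Qg(L_Q)\le G$. □

**Theorem 4.8.** *For every $k\ge3$ there is a small mixing automaton satisfying (2).*

*Proof.* In (9), replace $h_B(j)$ by $\omega_B(j)=\min(h_B(j),K_0u_j^m)$, at a cost of at most $\kappa\Xi$. Apply Lemma 4.6 to each $j$.

The terms with $\Lambda$ total at most $\sum_B\Lambda(L_B)=C^*(L_U)$. The terms with $V_B$ total at most $KG+\mathrm{err}$, by Lemma 4.5 and $m\ge2A$.

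For the gain, choose for each $B$ some $j$ with $h_B(j)\ge1/k$. If $\omega_B(j)\ge1/(2k)$, then $u_j\ge c$, and so $\omega_B(j)/K_j\ge c$. Otherwise
$$\Gamma_B\le L_B(j)\le2kL_B(j)\big(h_B(j)-\omega_B(j)\big),$$
so these blocks have total gap at most $2k\Xi$. Together with Lemma 4.7, this gives
$$\|X_U\|\le C^*(L_U)+KG-c\sum_B\Gamma_B+\mathrm{err},\tag{11}$$
where we may assume $c\le1$.

Now take $S$ copies of HUB, where copy $s$ has $(b,b')=(b_{s-1},b_s)$. Inside a $b_S$-block define $H_0\le\dots\le H_S$ as in Theorem 4.3. By (11), the expected load of copy $s$ has norm at most
$$\begin{aligned}&H_s+K(H_s-H_{s-1})-c(H_{s-1}-H_0)+\mathrm{err}\\&\qquad\le H_S-c(H_S-H_0)+(K+1)(H_s-H_{s-1})+\mathrm{err}.\end{aligned}$$
Mix the copies uniformly. The differences $H_s-H_{s-1}$ telescope, so the bound is at most $H_S+\mathrm{err}$ once $S\ge(K+1)/c$. The number of components depends only on $k$ and $d$, so the automaton is small. □

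This proves the upper bounds in parts 1 and 2 of Theorem 2.1.

## 5 Lower Bounds

For the makespan, suppose there are fewer than $k$ states. Then some alternative has weight at most $1/2$ in every state. Give it loss 0 and give all the others loss 1. The regret is at least $T/(2k)$, which completes part 1.

The remaining bounds use i.i.d. losses. Let $\ell_t(1)$ be Bernoulli with mean $\mu$, and let all other coordinates equal a constant $v$. Write $\bar\ell=(\mu,v,\dots,v)$, and let $P_\mu$ be the averaged transition matrix, which is affine in $\mu$.

**Lemma 5.1.** *Suppose an automaton with $M$ states has $R_T\le\epsilon T$ on every sequence. Put $\lambda=\min(1,\ln(1/\epsilon)/T)$ and $\bar\alpha(\mu)=\lambda\sum_{t\ge1}(1-\lambda)^{t-1}\mathbb E\alpha_t$. Then $\bar\alpha_1$ is a ratio of polynomials of degree at most $M$, and*
$$\|\bar\alpha(\mu)\odot\bar\ell\|-C^*(\bar\ell)\le\epsilon':=\epsilon\ln(e/\epsilon).$$

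*Proof.* If $\pi_1$ is the initial law, the discounted law of the state is $\lambda\pi_1(I-(1-\lambda)P_\mu)^{-1}$. Cramer's rule gives the first claim.

Padding with zero losses shows that $R_t\le\epsilon T$ for $t\le T$. Each later step adds at most 1 to the regret. Stop at an independent geometric time with mean $1/\lambda$. The expected regret at that time is at most $\epsilon T+(1-\lambda)^T/\lambda\le\epsilon'/\lambda$. The expected load vector is $\bar\alpha\odot\bar\ell/\lambda$, and the expected total loss is $\bar\ell/\lambda$. Apply Jensen's inequality to the norm and to $C^*$. □

### 5.1 Non-integer Dual Exponent

We use Stahl's theorem [16]. For $n>0$, let $E_M$ be the least uniform error in approximating $x^n$ on $[0,1]$ by a ratio of real polynomials of degree at most $M$. Then
$$\lim_{M\to\infty}e^{2\pi\sqrt{nM}}E_M=4^{1+n}|\sin\pi n|.$$
For non-integer $n$ this gives $E_M\ge ce^{-2\pi\sqrt{nM}}$ for all $M$.

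**Theorem 5.2.** *If $n$ is finite and not an integer, then $M(\epsilon)\ge c\log^2(1/\epsilon)$ for small $\epsilon$.*

*Proof.* Take $v=1$. Among allocations with weight $x$ on alternative 1, the least $d$th power of the cost is
$$f(x)=(\mu x)^d+(k-1)^{1-d}(1-x)^d.$$
We have $f''\ge c\mu^d$ on $(0,1)$, and the minimizer is $a_1=1/(1+(k-1)\mu^n)\ge1/k$. All costs are at most 1, so Lemma 5.1 gives $\mu^d(\bar\alpha_1-a_1)^2\lesssim\epsilon'$.

Let $\mu_0=(\epsilon')^{1/(2d)}$. On $[\mu_0,1]$, the rational function $(1/\bar\alpha_1-1)/(k-1)$ is then within $K(\epsilon')^{1/4}$ of $\mu^n$. Substituting $\mu=\mu_0+(1-\mu_0)x$ yields
$$E_M\le K(\epsilon')^{1/4}+n\mu_0\le\epsilon^c.$$
Stahl's bound finishes the proof. □

### 5.2 The Additive Cost

We prove part 3 by the method of [7, 9]. Take $v=1/2$ and $\mu_\pm=\frac12\pm\frac1{4M}$.

The discounted law is the stationary law of the chain that restarts with probability $\lambda$. This chain is irreducible on its reachable states. By the Markov chain tree theorem [9], the stationary weight of a state is proportional to the sum, over spanning trees directed toward it, of the products of their transition probabilities.

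Between $\mu_-$ and $\mu_+$, each transition probability changes by a factor of at most $1+2/(2M-1)$. Each stationary probability therefore changes by a factor of at most $e^2$. So either $\bar\alpha_1(\mu_-)\le1/2$ or $\bar\alpha_1(\mu_+)\ge1/(2e^2)$. In both cases Lemma 5.1 gives $\epsilon'\ge c/M$.

For the upper bound, round each loss to $\{0,1\}$ without bias and run exponential weights, restarting every $O(\epsilon^{-2})$ steps. The state consists of $k+1$ counters and the sampled alternative. This completes the proof of Theorem 2.1. □

## 6 Open Problems

We have determined the number of bits up to a constant factor for every $d\ge1$, with $k$ fixed. We have not optimized the dependence on $k$, nor the horizon at which our guarantees take effect. What is the least number of states for the $L_2$ norm? For non-integer $n$, do $O(\log^2(1/\epsilon))$ states suffice?

It is also natural to ask about other norms. For a smooth, strictly convex monotone norm, is bounded memory sufficient whenever the optimal static allocation is a rational function of the losses?

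## A Proof of Lemma 3.3

Cut the line into intervals of length $h=\zeta/4$, with a uniformly random shift. Call a $b$-block *crossing* if the values of $p_t$ in it, together with the next value, do not lie in one interval. Each step moves $p_t$ by at most $2\eta$. So for some shift, the crossing blocks of the given $b'$-block contain $N\le2\eta bb'/h$ steps in total. These steps form one class. Group the other blocks by their interval, and call the resulting classes *regular*.

For each interval, project $p_t$ onto its closure. The projected increments telescope, and they vanish on the regular classes of other intervals. For any two points, the distances between their projections sum, over all intervals, to the distance between the points. Hence
$$\sum_{Q\text{ regular}}\Big|\sum_{t\in Q}(p_{t+1}-p_t)\Big|\le1+2\eta N.$$

Let $\tilde p_Q$ be the average of $p_t$ over a regular class $Q$ with weights $r_t+r'_t$. It is within $h$ of each $p_t$ in $Q$. The recursion gives
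$$\frac1\eta\sum_{t\in Q}(p_{t+1}-p_t)=(r_Q+r'_Q)\Big(\frac{r_Q}{r_Q+r'_Q}-\tilde p_Q\Big)+\sum_{t\in Q}e_t.$$
Since $r_Q+r'_Q\ge r_0|Q|$, the sum in the lemma is at most
$$N+hb'+\frac{1/\eta+2N}{r_0}+\frac{\zeta b'}4.$$
This is at most $\zeta b'$ if $\eta$ is small and $b'$ is then large. □

## B The Distribution in (5)

Let $n$ be a non-integer and let $\nu_0$ be the Beta$(n-1,J-n+1)$ distribution. Euler's integral gives
$$\int(1+\tau x)^{-J}d\nu_0(\tau)=(1+x)^{1-n}.$$
Move the mass of $[0,2^{-r}]$ to 0. For $x\le1/\delta$, this changes the integral by at most $J2^{-r}/\delta$.

On each of the remaining $r$ dyadic intervals, Carathéodory's theorem lets us replace $\nu_0$ by a positive measure with at most $r+1$ atoms and the same moments of orders $0,\dots,r$. The function $\tau\mapsto(1+\tau x)^{-J}$ is analytic and bounded by 1 on $\operatorname{Re}\tau\ge0$. By Cauchy's estimates, its Taylor polynomial of degree $r$ about the midpoint has error at most $3^{-r}$ on the interval.

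The total error is at most $J2^{-r}/\delta+2\cdot3^{-r}$. Taking $r=O(\log(1/\delta\zeta))$ gives (5) with $O(r^2)$ atoms. □

## C An Inequality for Two Alternatives

We use $F$ and $\psi$ from Theorem 4.3. Formula (7) holds for every real $n>1$.

**Lemma C.1.** *Let $q\in(0,1)$ be a random variable and $p=1-q$, with means $\bar q$ and $\bar p$. Let $r\in[\bar q^n,\mathbb Eq^n]$ and $r'\in[\bar p^n,\mathbb Ep^n]$. Put $\theta=r/(r+r')$ and $G=\psi(\bar q)-\mathbb E\psi(q)$. Then*
$$\min(\bar q,\bar p)\,|\theta-F(\bar q)|\lesssim G\qquad\text{and}\qquad\|((1-\theta)\bar q,\theta\bar p)\|-\psi(\bar q)\lesssim G.$$

*Proof.* By symmetry assume $\bar q\le1/2$. For $\tau\in[\frac14,\frac12]$, the point $\bar q+\tau(q-\bar q)$ lies in $[(q+\bar q)/4,\,3/4]$. Taylor's formula with integral remainder and (7) therefore give
$$\mathbb E\big[(q-\bar q)^2(q+\bar q)^{n-1}\big]\lesssim G.$$
Let $\Delta=\mathbb E[(q-\bar q)^2(q+\bar q)^{n-2}]$. Then $\bar q\Delta\lesssim G$. Hölder's inequality also gives
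$$\Delta\lesssim G^{1/d}\Big(\mathbb E\frac{(q-\bar q)^2}{q+\bar q}\Big)^{1/n}\le G^{1/d}(2\bar q)^{1/n},$$
that is, $\bar q^{\,1-d}\Delta^d\lesssim G$.

By homogeneity and compactness,
$$x^n-y^n-ny^{n-1}(x-y)\lesssim(x-y)^2(x+y)^{n-2}\qquad(x,y>0).$$
Hence $r-\bar q^n\lesssim\Delta$. Since $p+\bar p\ge1/2$, we also get $\bar q^n(r'-\bar p^n)\lesssim\bar q^n\mathbb E(q-\bar q)^2\lesssim\Delta$. As $r+r'\ge\bar p^n+\bar q^n\ge2^{1-n}$, it follows that $|\theta-F(\bar q)|\lesssim\Delta$. This proves the first claim.

For the second, if $\theta\le F(\bar q)$ then only the first load exceeds its optimal value, and it does so by at most $K\bar q\Delta$. Otherwise only the second load does, and the $d$th power of the cost rises by at most
$$\theta^d-F(\bar q)^d\lesssim F(\bar q)^{d-1}\Delta+\Delta^d\lesssim\bar q^{\,d}\Delta+\Delta^d.$$
Since $\psi(\bar q)\ge\bar q/2$, the cost rises by at most $K(\bar q\Delta+\bar q^{\,1-d}\Delta^d)\lesssim G$. □

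## D Proof of Lemma 4.4

We have $L(i)/(\kappa L(j))=x(s_i(L))$, where $x(s)=s(1-s^n)^{-1/n}$ and $x'(s)=(1-s^n)^{-1-1/n}$. Consequently $g_i(L)=\kappa L(j)f(s_i(L))$, where
$$f(s)=\frac{x(s)-x(\bar s_i)}{x'(\bar s_i)}-(s-\bar s_i),\qquad f'(s)=\Big(\frac{1-\bar s_i^{\,n}}{1-s^n}\Big)^{1+1/n}-1.$$
The derivative has the sign of $s-\bar s_i$, and
$$|f'(s)|\ge|s^n-\bar s_i^{\,n}|\ge\bar s_i^{\,n-1}|s-\bar s_i|.$$
So $f(s)\ge\bar s_i^{\,n-1}(s-\bar s_i)^2/2$, which proves the first inequality.

By the chain rule,
$$g(L)=\sum_iw_i^{n+1}g_i(L)+\kappa L(j)\big(\nabla C^*(\bar s)\cdot s(L)-C^*(s(L))\big).$$
The last bracket is nonnegative by concavity, which proves the second inequality.

The bracket is also $\lesssim_j|s(L)-\bar s|^2$. This follows from Taylor's theorem within distance $\min_i\bar s_i/2$ of $\bar s$, and from the bound $k$ on the bracket elsewhere. Combined with the first inequality, this proves the third. □
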